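# A SIMPLEX METHOD FOR CONVEX QUADRATIC PROGRAMMING: POLYNOMIAL EXPECTED TIME BY RANDOM SPLITTING OF THE VARIABLES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Each of the $n$ variables of a convex quadratic program is written as a sum of pieces, whose lengths and parametric costs form randomly scaled geometric progressions. If the problem and its dual have strictly positive feasible points, the parametric recursion of Wolfe's simplex method then makes an expected number of at most $40n^{3/2}$ changes of basis for each halving of the parameter. The parameter bounds the error in the objective.

Consequently, every convex quadratic program with $m$ equations and integer data of length $L$ is solved exactly, or shown to have no optimum, in an expected number of $O((m+n)^{3/2}L)$ pivots. The same holds for positive semidefinite linear complementarity problems. For linear programs the recursion is the primal simplex method with the parametric-objective rule. It follows edges of the split polyhedron, not of the original one.

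## 1. INTRODUCTION

We are concerned with the problem

$$\text{Minimize } f(x)=p'x+\tfrac12x'Cx\quad\text{subject to } x\ge0,\ Ax=b. \tag{1}$$

Here $A$ is $m$ by $n$, $C$ is symmetric and positive semidefinite, and a prime denotes transposition. The case $C=0$ is linear programming.

Wolfe [1], building on work of Barankin and Dorfman and of Markowitz, solved (1) with the pivot operations of linear programming. His "long form" attaches a parameter to a linear cost and follows the optimal solution as the parameter varies. Experience led him to expect about $4(m+n)$ changes of basis, but the bound he proved is exponential.

Exponential behavior does occur in parametric and complementary pivoting [2, 3]. It can occur for every choice of the auxiliary cost at the starting vertex [4]. It occurs also in Wolfe's later minimum-norm method [5].

We show that a change in the way the problem is written removes this behavior. Split $x_j$ into pieces of lengths $\alpha_j2^k$, and give the $k$-th piece the additional cost $-\mu\beta_j2^{-k}$ per unit. The numbers $\alpha_j,\beta_j$ are drawn independently and uniformly from $[1,2)$. Then lower $\mu$ by Wolfe's recursion.

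The feasible set of $x$ is unchanged, and the data $A,b,C,p$ are not perturbed. All expectations are over the numbers $\alpha_j,\beta_j$ alone. The method comes in two forms.

| | Basic form | Complete form |
|---|---|---|
| Conditions | Real data; strictly positive primal and dual feasible points; solution for $\mu_0$ given | Integer data of total length $L$ |
| Result | Feasible $x$ with $f(x)-\min f\le 8n\mu_1$ | Exact optimum, or the finding that there is none |
| Expected changes of basis | At most $40n^{3/2}\lceil\log_2(\mu_0/\mu_1)\rceil$ | $O((m+n)^{3/2}L)$ |

Polynomial algorithms for (1) are provided by the ellipsoid method [6] and by interior-point methods [7]. For linear programming, a strongly polynomial algorithm of a different kind has recently been given by OpenAI; see [8] for an account and an improvement. Our concern is with what the simplex mechanism can do.

The known polynomial bounds for the parametric simplex method in linear programming mostly assume perturbed data [9, 10], or depend polynomially on a condition measure such as the largest subdeterminant [11]. The closest earlier result is that of Kelner and Spielman [12]. They obtain a randomized polynomial algorithm for linear programming by reducing it to a test of boundedness, perturbing the right-hand side, and restarting the parametric method with a revised distribution whenever it runs too long. Here a single parametric run suffices, its distribution is the same for all problems, and a quadratic objective is allowed. We know of no earlier simplex method for convex quadratic programming with a polynomial expected bound on every input.

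Several ingredients are old:

- The treatment of a separable convex cost by bounded pieces goes back to the 1950's; see [13, 14].
- Our added cost is a rough polygonal version of the logarithmic barrier. The inequalities of Lemma 1 and the final rounding are familiar from interior-point theory [7].
- The use of randomness to keep a parametric path from bending too often is the idea of [9, 12].
- Integrals of Jacobians of monotone maps are known to be bounded by volumes [15].

The new step is the count in Section 5. When one variable is released from its pieces, the solutions form a polyhedral surface. The expected number of pivots caused by that variable is the area of one projection of this surface. Convexity bounds that area by the areas of two other projections, and neither of those can fold over itself.

The method passes through the relative interior of the original feasible set. It therefore gives no pivot rule on the vertices of that set, and no bound on its diameter. It is not strongly polynomial.

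## 2. PRELIMINARIES

Take the rows of $A$ to be independent. Let $\mathcal A$ be the set of pairs $(x,v)$ which, for some $u$, satisfy the Kuhn–Tucker equations

$$Ax=b,\qquad v=Cx+p+A'u. \tag{2}$$

It is an affine set of dimension $n$. If $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ are differences of points of $\mathcal A$, then $A\xi=0$, and so

$$\xi'\tilde\eta=\xi'C\tilde\xi. \tag{3}$$

When two points are compared, the second carries a tilde, and $\Delta$ denotes the second value minus the first. By (3), any two points of $\mathcal A$ satisfy

$$\Delta x'\Delta v\ge0. \tag{4}$$

Convexity of $f$ gives, for $(x,v)\in\mathcal A$ and $A\tilde x=b$,

$$f(\tilde x)\ge f(x)+v'(\tilde x-x). \tag{5}$$

Thus if $x,v\ge0$, then $f(x)$ exceeds the minimum in (1) by at most $x'v$. Call the problem *regular* if $\mathcal A$ contains a point $(x^0,v^0)$ with all coordinates positive.

For $\alpha,\beta\in[1,2)$, the *staircase* $G(\alpha,\beta)$ is the union, over all integers $k$, of the following segments in the $(x,y)$-plane:

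$$\begin{aligned}
&\text{the tread} && \alpha2^k\le x\le\alpha2^{k+1},\quad y=\beta2^{-k};\\
&\text{the riser} && x=\alpha2^k,\quad \beta2^{-k}\le y\le\beta2^{1-k}.
\end{aligned}$$

The ends of these segments are its *corners*. The numbers $\alpha2^k$ are its *breakpoints*, and the numbers $\beta2^{-k}$ its *levels*. Every point of the staircase has $1\le xy\le8$, and any two of its points have $\Delta x\,\Delta y\le0$.

Let $\varphi$ be the convex polygonal function on $x>0$ with $\varphi(1)=0$ and slope $-\beta2^{-k}$ along the $k$-th tread. Then $(x,y)$ is on the staircase if and only if

$$\varphi(\tilde x)-\varphi(x)\ge-y(\tilde x-x)\quad\text{for all }\tilde x>0. \tag{6}$$

Since $\varphi$ falls by $\alpha\beta$ along each tread, it tends to $+\infty$ at $0$ and decreases only logarithmically at infinity.

Give each variable its own staircase $G_j=G(\alpha_j,\beta_j)$, with function $\varphi_j$. The *path* is

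$$P=\{(x,v,\mu):\ (x,v)\in\mathcal A,\ \mu>0,\ (x_j,v_j/\mu)\in G_j\text{ for all }j\}.$$

Let $P_\mu$ be its section at $\mu$. A *vertex* of $P$ is a point at which some pair $(x_j,v_j/\mu)$ is at a corner.

**LEMMA 1.** Let the problem be regular.

(a) Each $P_\mu$ is nonempty and convex.

(b) On $P$,

$$\mu\le x_jv_j\le8\mu,\qquad x'v^0+v'x^0\le (x^0)'v^0+8n\mu. \tag{7}$$

The part of $P$ over a compact interval of positive $\mu$ is compact and involves finitely many treads and risers.

(c) If two points of $P$ have $\mu<\tilde\mu$, then $f(x)\le f(\tilde x)$.

*Proof.* By (5), $f(x)\ge f(x^0)+(v^0)'(x-x^0)$ when $Ax=b$. Hence $f+\mu\sum\varphi_j$ attains its minimum on $\{x>0,\ Ax=b\}$. By (6), its optimality conditions are the conditions defining $P_\mu$.

For two points of $P_\mu$, every term $\Delta x_j\Delta v_j$ is nonpositive, so by (4) every term vanishes. The two $j$-th pairs therefore lie on one tread or one riser. This proves convexity.

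The first part of (7) is a property of the staircases, and the second follows from (4). Together they bound $x_j$ and $v_j$ above and away from zero, which proves (b).

For (c), note that $x$ minimizes $f/\mu+\sum\varphi_j$ and $\tilde x$ minimizes $f/\tilde\mu+\sum\varphi_j$. Adding the two resulting inequalities gives $(1/\mu-1/\tilde\mu)(f(x)-f(\tilde x))\le0$. ∎

The random choices also dispose of degeneracy.

**LEMMA 2.** With probability one the following hold.

(a) For all index sets $I,J$ and all integers $k_i,l_j$, the equations

$$x_i=\alpha_i2^{k_i}\ (i\in I),\qquad v_j=\mu\beta_j2^{-l_j}\ (j\in J) \tag{8}$$

on the $(n+1)$-dimensional space $\mathcal A\times\mathbb R$ are independent whenever they have a solution with $\mu>0$.

(b) If the problem is regular, $P$ is a simple polygonal line, and at each vertex exactly one pair is at a corner. Along $P$ the parameter $\mu$ runs, never increasing, from $\infty$ to $0$, and $f$ never increases.

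(c) In the regular case, a value of $\mu$ prescribed in advance is taken at a single point of $P$, which is not a vertex.

*Proof.* (a) Consider the smooth map $(x,v,\mu)\mapsto(x_I,v_J/\mu)$ for $\mu>0$. The value prescribed by (8) has a density, so by Sard's theorem it is almost surely a regular value. At a solution, the differential of $v_j/\mu$ is $(dv_j-\beta_j2^{-l_j}d\mu)/\mu$. Regularity is therefore the asserted independence. There are only countably many systems (8).

(b) A pair interior to a tread or riser satisfies one equation of the form (8), and a pair at a corner satisfies two. Two corners at once would give $n+2$ independent equations, which is impossible.

Near a point with no corner, $P$ is the line given by $n$ equations. Near a point whose $j$-th pair is at the corner $(a,y)$, the other $n-1$ equations give a plane on which $x_j-a$ and $v_j-\mu y$ are coordinates. There $P$ consists of two half-axes. So $P$ is a one-dimensional manifold without boundary.

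By Lemma 1, the map $\mu:P\to(0,\infty)$ is proper and onto, and has connected fibers. Hence $P$ is connected. Being noncompact, it is homeomorphic to a line. A continuous function on a line with connected fibers is monotone, so $\mu$ is monotone.

Lemma 1(c) compares the values of $f$ on different sections. If a section is a segment, Lemma 1(c) and continuity show that $f$ is least at its last point. As $f$ is convex, it does not increase along the segment.

(c) For fixed $\mu$, a vertex would prescribe $n+1$ coordinates on the $n$-dimensional set $\mathcal A$, with values having a joint density. This has probability zero. A section which is a segment has vertices at its ends, so the section is a point. ∎

## 3. THE COMPUTATION

### BASIC FORM

For a positive integer $K$, the *split problem* is

$$\begin{aligned}
&\text{Minimize } f(x)-\mu\sum_{j,k}\beta_j2^{-k}z_{jk}\\
&\text{subject to } Ax=b,\qquad x_j=\sum_{k=-K}^{K}z_{jk},\qquad 0\le z_{jk}\le\alpha_j2^k.
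\end{aligned} \tag{9}$$

There are two exceptions: $z_{j,-K}$ has upper bound $\alpha_j2^{1-K}$, and $z_{jK}$ has no upper bound. The feasible $x$ are then exactly those of (1).

The reduced cost of $z_{jk}$ is $v_j-\mu\beta_j2^{-k}$, which increases strictly with $k$. At an optimum the pieces are therefore filled in order. When $2^{2-K}<x_j<2^K$, the optimality conditions for the pieces of $x_j$ say precisely that $(x_j,v_j/\mu)\in G_j$.

Given $0<\mu_1<\mu_0$, use (7) to choose $K$ so that these bounds on $x_j$ hold on $P$ for $\mu_1\le\mu\le\mu_0$. Over this interval $P$ is the solution path of (9).

A vertex of $P$ is a basic solution of the Kuhn–Tucker system of (9) in which $\mu$ is basic and exactly one complementary pair has both members out of the basis. Wolfe's side condition admits only these two to the basis, and one of them would retrace the last step. The recursion below is thus that of his long form, with a fixed linear cost present and with the parameter decreasing. We take a step even if it leaves $\mu$ unchanged, as in Lemke's method [16].

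**Initiation.** Start from $P_{\mu_0}$, and move along its edge in the direction of decreasing $\mu$.

**Recursion.** Move until some pair reaches a corner.

- If the pair arrived along a tread, hold $x_j$ fixed and let $v_j/\mu$ move along the adjoining riser.
- If it arrived along a riser, hold $v_j/\mu$ fixed and let $x_j$ move along the adjoining tread.

All other pairs remain on their treads and risers. Repeat.

**Termination.** Stop when $\mu=\mu_1$.

**THEOREM 1.** Let (1) be regular, with arbitrary real data, and fix $0<\mu_1<\mu_0$. With probability one the basic form meets no ties, keeps $x$ feasible, never increases $f$, and ends with $f(x)-\min f\le8n\mu_1$. The expected number of changes of basis is at most

$$40\,n^{3/2}\,\lceil\log_2(\mu_0/\mu_1)\rceil.$$

If $C=0$, the point $z$ moves along edges of the polyhedron (9), as in the primal simplex method with the parametric-objective rule [17].

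### COMPLETE FORM

Now let the data be integers of total binary length $L\ge m+n$. We assume neither regularity nor independence of the rows of $A$. With $e$ a vector of ones, form the enlarged problem

$$\begin{aligned}
&\text{Minimize } f(x)+Me'(w+\bar w)\\
&\text{subject to } x+\bar x=Me,\qquad Ax+w-\bar w=b,\qquad x,\bar x,w,\bar w\ge0.
\end{aligned} \tag{10}$$

It has independent rows and $N=2(m+n)$ variables. Let $v,\bar v,\omega,\bar\omega$ be complementary to $x,\bar x,w,\bar w$. After elimination of the multipliers of $x+\bar x=Me$, its Kuhn–Tucker equations are

$$\begin{aligned}
x+\bar x&=Me, & v-\bar v&=Cx+p+A'u,\\
w-\bar w&=b-Ax, & \omega&=Me+u,\qquad \bar\omega=Me-u.
\end{aligned} \tag{11}$$

Hadamard's inequality provides an integer $H=2^{O(L)}$, $H\ge1$, which bounds in absolute value all minors of the augmented matrix of (2) and of the coefficient matrix of (11). Neither matrix involves $M$. Put $M=2H$.

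Let $R=2^{O(L)}$ be a positive integer bounding the absolute values of the components of $Cx+p+A'u$ and $b-Ax$ whenever all $|x_j|,|u_i|\le M$. Put

$$\delta=\frac1{24N},\qquad \mu_0=\frac{2MR}{\delta},\qquad \mu_1=\frac1{9N^2H^2}.$$

**Initiation.** Draw staircases for all $N$ variables. Call two sets of positive numbers *separated* if $|a-\bar a|\ge\delta\max(a,\bar a)$ for all $a$ in the first and $\bar a$ in the second. Repeat the whole drawing until:

- the levels for $x_j$ and $\bar x_j$ are separated, for every $j$;
- the breakpoints for $w_i$ and $\bar w_i$ are separated, for every $i$.

Construct the point $P_{\mu_0}$ as in Lemma 6 below.

**Recursion.** Apply the basic form to (10), from $\mu_0$ to $\mu_1$.

**Termination.** Select the smaller member of each of the $N$ complementary pairs, and let $\sigma$ be the sum of the selected variables. Take a basis of (11) containing $u$.

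While some nonbasic variable is positive, move it in a direction which does not increase $\sigma$, downward if $\sigma$ is unaffected. Stop the move when it, or a basic variable other than a component of $u$, is about to become negative. In the latter case exchange the two.

If at the end $w=\bar w=0$ and $\bar v=0$, report $x$. Otherwise report that (1) has no optimum.

**THEOREM 2.** For every problem (1) with integer data of length $L$, the complete form gives the correct answer after an expected number of $O((m+n)^{3/2}L)$ pivots. It suffices to take $K=O(L)$.

When there is no optimum, a second run with $f=0$ distinguishes infeasibility from unboundedness.

## 4. EXAMPLE

Consider the problem

$$\text{Minimize } x_1+\tfrac12x_1^2\quad\text{subject to } x_1+x_2=\tfrac{15}4,\quad x\ge0.$$

Its Kuhn–Tucker equations give $v_1-v_2=1+x_1$. Take $\alpha_1=\beta_1=1$ and $\alpha_2=\beta_2=3/2$, and write $y=v/\mu$.

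For $\mu\ge4$ the solution is $x=(1,11/4)$ and $y=(3/2+2/\mu,\ 3/2)$. The first vertices are as follows.

| Vertex | $\mu$ | $x_1$ | $x_2$ | $y_1$ | $y_2$ | Released next |
|---|---|---|---|---|---|---|
| 1 | 4 | 1 | 11/4 | 2 | 3/2 | $x_1$ |
| 2 | 7/2 | 3/4 | 3 | 2 | 3/2 | $y_2$ |
| 3 | 7/5 | 3/4 | 3 | 2 | 3/4 | $x_2$ |
| 4 | 6/5 | 1/2 | 13/4 | 2 | 3/4 | $y_1$ |
| 5 | 6/13 | 1/2 | 13/4 | 4 | 3/4 | $x_1$ |
| 6 | 5/13 | 1/4 | 7/2 | 4 | 3/4 | $y_1$ |

At the sixth vertex $v=(20/13,\ 15/52)$, so the smaller members of the complementary pairs are $x_1$ and $v_2$. Moving them to zero gives the optimum $x=(0,15/4)$, with $v=(1,0)$.

## 5. PROOFS

We first count the vertices at which one given pair is at a corner, while $\mu$ lies in a fixed interval $[t,2t]$.

Fix the index $j$ and all staircases except $G_j$. We may suppose that Lemma 2(a) holds for the fixed staircases. Dropping the condition on the $j$-th pair gives the set

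$$S=\{(x,v,\mu):\ (x,v)\in\mathcal A,\ \mu>0,\ (x_i,v_i/\mu)\in G_i\text{ for all }i\ne j\},$$

which does not depend on $\alpha_j,\beta_j$. On $S$ we use four functions:

$$s=x_j,\qquad r=v_j,\qquad \mu,\qquad \Phi=\sum_{i\ne j}\varphi_i(x_i).$$

The vertices to be counted lie in

$$\Omega=\{\text{points of }S\text{ with } t\le\mu\le2t,\ s>0,\ \mu\le sr\le8\mu\}.$$

**LEMMA 3.** Any two points of $S$ satisfy

$$\Delta s\,\Delta r-\Delta\mu\,\Delta\Phi\ge0. \tag{12}$$

Any two points of $\Omega$ satisfy $|\Delta\Phi|\le24n$.

*Proof.* For $i\ne j$, inequality (6) at each of the two points gives

$$\mu\,\Delta\varphi_i\ge-v_i\,\Delta x_i,\qquad -\tilde\mu\,\Delta\varphi_i\ge\tilde v_i\,\Delta x_i. \tag{13}$$

Their sum is $-\Delta\mu\,\Delta\varphi_i\ge\Delta x_i\Delta v_i$. Summing over $i\ne j$ and using (4) proves (12).

On $\Omega$ all coordinates are positive, and each product $x_iv_i$ is at most $8\mu$. By (4),

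$$v'\Delta x\le\tilde v'\Delta x\le\tilde v'\tilde x\le8n\tilde\mu.$$

Also $-v_j\Delta x_j\le v_jx_j\le8\mu$. The first inequality of (13) now gives

$$-\Delta\Phi\le\frac1\mu\sum_{i\ne j}v_i\Delta x_i\le16n+8\le24n.$$

The two points may be interchanged. ∎

Choose a tread or riser for each $i\ne j$, and require the $i$-th pair to lie in its relative interior. If the resulting subset of $S$ is nonempty, call it a *cell*. The cells are disjoint and countable in number. By Lemma 2(a), each is an open subset of a plane, and on it $s,r,\mu,\Phi$ are affine.

Put affine coordinates on each cell, and write $[g,h]$ for the Jacobian determinant of two functions $g,h$. An integral over $\Omega$ will mean the sum, over all cells, of the integrals over their intersections with $\Omega$.

**LEMMA 4.** On every cell,

$$[s,r]^2\le\big|[s,\mu]\big|\,\big|[r,\Phi]\big|.$$

*Proof.* Let $a_1,a_2$ be the coordinate directions in the cell. On a tread of level $y_i$ we have $dv_i=y_i\,d\mu$ and $d\varphi_i=-y_i\,dx_i$. On a riser we have $dx_i=d\varphi_i=0$. Hence, by (3),

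$$B_{kl}:=ds(a_k)\,dr(a_l)-d\Phi(a_k)\,d\mu(a_l)=dx(a_k)'dv(a_l)=dx(a_k)'C\,dx(a_l).$$

So the 2-by-2 matrix $B$ is symmetric and positive semidefinite. Directly from its definition,

$$B_{12}-B_{21}=[s,r]-[\Phi,\mu],\qquad \det B=-[s,\Phi][r,\mu]. \tag{14}$$

Any four functions on a plane satisfy the identity

$$[s,r][\Phi,\mu]-[s,\Phi][r,\mu]+[s,\mu][r,\Phi]=0.$$

Therefore

$$[s,r][\Phi,\mu]+\det B=-[s,\mu][r,\Phi]. \tag{15}$$

Since $[\Phi,\mu]=[s,r]$ and $\det B\ge0$, the lemma follows. ∎

Let $\Omega^*$ be the part of $\Omega$ lying in cells on which $[s,\mu]\ne0$.

**LEMMA 5.**

$$\int_{\Omega^*}\frac{|[s,\mu]|}{s\mu}\le\ln2\,\ln8<1.45,\qquad \int_{\Omega^*}\frac{|[r,\Phi]|}{r}\le24n\ln16<67n.$$

*Proof.* We first show that $(s,\mu)$ is one-to-one on $\Omega^*$. Let two points have the same $s$ and $\mu$. As in Lemma 1, (4) forces $\Delta x_i\Delta v_i=0$ for every $i\ne j$. Each pair is interior to a tread or riser, so the two $i$-th pairs lie on the same one. The points are thus in the same cell. There $(s,\mu)$ are coordinates, so the points coincide.

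Among points of $\Omega$ with the same $\mu$, (12) shows that $s<\tilde s$ implies $r\le\tilde r$. Hence

$$\tilde s/s\le\tilde s\tilde r/(sr)\le8.$$

The first integral is the integral of $ds\,d\mu/(s\mu)$ over the image of $\Omega^*$. For each $\mu$, the integral of $ds/s$ is at most $\ln8$. This gives the first bound.

For the second, we may omit the cells with $[r,\Phi]=0$. We claim that $(r,\Phi)$ is one-to-one on what remains. Let two points have the same $r$ and $\Phi$, with differences $\Delta s,\Delta\mu$. Move the first point within its cell so that $r$ changes by $\varepsilon\Delta s$ and $\Phi$ by $-\varepsilon\Delta\mu$, where $\varepsilon>0$ is small. Then $s$ and $\mu$ change by $O(\varepsilon)$, and (12) becomes

$$-\varepsilon\big((\Delta s)^2+(\Delta\mu)^2\big)+O(\varepsilon^2)\ge0.$$

So $\Delta s=\Delta\mu=0$, and the points coincide by the first part.

Among points of $\Omega$ with the same $\Phi$, (12) shows that $r<\tilde r$ implies $s\le\tilde s$. Hence

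$$\tilde r/r\le\tilde s\tilde r/(sr)\le8\tilde\mu/\mu\le16.$$

The second integral is the integral of $dr\,d\Phi/r$ over the image. For each $\Phi$, the integral of $dr/r$ is at most $\ln16$. By Lemma 3, the values of $\Phi$ lie in an interval of length $24n$. ∎

*Proof of Theorem 1.* Let $Z_j$ be the number of vertices with $t\le\mu\le2t$ at which the $j$-th pair is at a corner. By Lemma 2, each of them lies in a cell of $S$. Keep the other staircases fixed and average over $\alpha_j,\beta_j$.

The corner $(\alpha_j2^k,\beta_j2^{-k})$ is uniform on a rectangle of area 1. The corner $(\alpha_j2^k,\beta_j2^{1-k})$ is uniform on a rectangle of area 2. All these rectangles are disjoint, and lie in the band $x>0$, $1\le xy\le8$. So the sum of the densities of all corners is at most 1 in the band, and is zero outside it.

Apply the change-of-variables formula, with multiplicities, to the map $(s,r/\mu)$ on each cell. It gives

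$$EZ_j\le\int_\Omega\big|[s,r/\mu]\big|\le\int_\Omega\left(\frac{|[s,r]|}{\mu}+\frac{r\,|[s,\mu]|}{\mu^2}\right).$$

By Lemma 4, the integrand vanishes outside $\Omega^*$. On $\Omega^*$, Lemma 4 and the bound $sr\le8\mu$ give

$$\frac{|[s,r]|}{\mu}\le\left(8\cdot\frac{|[s,\mu]|}{s\mu}\cdot\frac{|[r,\Phi]|}{r}\right)^{1/2},\qquad \frac{r\,|[s,\mu]|}{\mu^2}\le8\,\frac{|[s,\mu]|}{s\mu}.$$

The Cauchy–Schwarz inequality and Lemma 5 now yield

$$EZ_j\le\sqrt{8\cdot1.45\cdot67\,n}+8\cdot1.45\le28\sqrt n+12\le40\sqrt n. \tag{16}$$

Average over the other staircases. Then sum over $j$, and over $\lceil\log_2(\mu_0/\mu_1)\rceil$ intervals $[t,2t]$ covering $[\mu_1,\mu_0]$. This proves the bound on the number of changes of basis. The assertions about ties, monotonicity and error follow from Lemma 2, (5) and (7).

Finally, let $C=0$. Each section of $P$ is a point or a segment, so each optimal face of (9) is a vertex or an edge. As $\mu$ decreases, $z$ moves continuously through these faces. This is the parametric-objective rule. ∎

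We turn to the complete form.

**LEMMA 6.** A drawing meets the separation conditions with probability at least $1/2$. When it does, a point of $P_{\mu_0}$ for (10) is obtained from $m+n$ minimizations of convex polygonal functions of one variable.

*Proof.* Consider levels with scales $\beta,\bar\beta$. They fail to be separated only if $\bar\beta$ is within $4\delta$ of one of $\beta/2,\beta,2\beta$. This has probability at most $24\delta$. The same holds for breakpoints. There are $N/2$ conditions, so the probability that any fails is at most $12N\delta=1/2$.

For each $j$, minimize $\varphi(x_j)+\bar\varphi(M-x_j)$, where $\varphi,\bar\varphi$ belong to $x_j,\bar x_j$. This gives $x_j+\bar x_j=M$ and a number $y$ such that $(x_j,y)$ and $(\bar x_j,y)$ lie on their staircases. By sliding $y$ along the risers if necessary, we may take it to be a level of one staircase.

We have $y\ge1/x_j\ge1/M$. By separation, the pair on the other staircase lies on a riser, at distance at least $\delta/M$ from both ends. Start with $v_j=\bar v_j=\mu_0y$. By moving along that riser we can give $v_j-\bar v_j$ any value of magnitude at most $\mu_0\delta/M=2R$, without changing $x_j,\bar x_j$.

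For each $i$, minimize $2M\tau+\mu_0(\varphi(\tau)+\bar\varphi(\tau))$, where now $\varphi,\bar\varphi$ belong to $w_i,\bar w_i$. Choose a minimizer $\tau$ which is a breakpoint of one staircase. There are $\omega_i,\bar\omega_i>0$, with sum $2M$, such that $(\tau,\omega_i/\mu_0)$ and $(\tau,\bar\omega_i/\mu_0)$ lie on their staircases.

We have $\tau\ge\mu_0/(2M)$. By separation, the pair on the other staircase lies on a tread, at distance at least $\delta\mu_0/(2M)=R$ from both ends. Start with $w_i=\bar w_i=\tau$. We can then give $w_i-\bar w_i$ any value of magnitude at most $R$, without changing $\omega_i,\bar\omega_i$.

Now $x$ and $u=\omega-Me$ are fixed, with components of magnitude at most $M$. The differences $v-\bar v$ and $w-\bar w$ required by (11) have components of magnitude at most $R$. They can therefore be arranged. ∎

*Proof of Theorem 2.* Problem (10) is regular. To see this, take $x=\bar x=He$ and $u=0$, and choose positive integers $v,\bar v,w,\bar w$ with the differences prescribed by (11). All coordinates can be kept between $1$ and $2^{O(L)}$. By (7), $K=O(L)$ is then enough.

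We have $\log_2(\mu_0/\mu_1)=O(L)$. Conditioning on the separation event at most doubles the expectation in Theorem 1. So the recursion makes $O(N^{3/2}L)$ pivots on average.

At $\mu_1$ each complementary product is at most $8\mu_1$. Hence

$$\sigma\le N\sqrt{8\mu_1}<1/H.$$

Each move of the termination is finite, because an upward move strictly decreases $\sigma$ and $\sigma\ge0$. Each move lowers the number of positive nonbasic variables. So the termination takes $O(N)$ pivots, including those which form its first basis.

It ends at a basic feasible solution of (11) with $\sigma<1/H$. By Cramer's rule, every nonzero coordinate of such a solution has magnitude at least $1/H$. Thus $\sigma=0$, and the solution is complementary.

If $w=\bar w=0$ and $\bar v=0$, it satisfies the Kuhn–Tucker conditions of (1), so $x$ is optimal.

Conversely, suppose (1) has an optimum. Then (2) has a nonnegative complementary solution in which all components of $x$ and $u$ have magnitude at most $H$: take a basic solution with the required zeros. It extends to a complementary solution of (11) with $\bar x,\omega,\bar\omega>0$.

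For any two nonnegative complementary solutions of one problem, (4) reads $x'\tilde v+\tilde x'v\le0$. So a variable which is positive in one solution has its complement equal to zero in the other. Applied to (10), this shows that the computed solution has $\bar v=0$ and $w=\bar w=0$. ∎

The symmetry of $C$ can be dispensed with.

**THEOREM 3.** Let $C$ satisfy $\xi'C\xi\ge0$ for all $\xi$, without being necessarily symmetric, and let the data be integers of length $L$. The complete form, applied to the equations (11), finds a solution of (2) with $x,v\ge0$ and $x'v=0$, or correctly reports that there is none. The expected number of pivots is $O((m+n)^{3/2}L)$.

*Proof.* Relations (3) and (4) persist. Hence so do Lemmas 3, 5 and 6, the convexity of the sections, the bounds (7), and the local description of $P$.

In Lemma 4, put $\kappa=(B_{12}-B_{21})/2$. The symmetric part of $B$ is positive semidefinite, so $\det B\ge\kappa^2$. Then (14) and (15) give

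$$\left(\frac{[s,r]-[\Phi,\mu]}2\right)^2\le\big|[r,\mu][s,\Phi]\big|,\qquad \left(\frac{[s,r]+[\Phi,\mu]}2\right)^2\le\big|[s,\mu][r,\Phi]\big|.$$

It follows that

$$|[s,r]|\le\big|[s,\mu][r,\Phi]\big|^{1/2}+\big|[r,\mu][s,\Phi]\big|^{1/2}.$$

Lemma 5 holds also with $s$ and $r$ interchanged, by the same proof. Thus (16) becomes $EZ_j\le56\sqrt n+12$.

For the enlarged system, Lemma 6 shows that $P_{\mu_0}$ is nonempty. As in Lemma 2(c), it is almost surely a single point, interior to an edge on which $\mu$ varies. The recursion leaves it downward and cannot return to $\mu_0$. The manifold $P$ has no endpoints, and has finitely many edges over $[\mu_1,\mu_0]$. The recursion therefore reaches $\mu_1$. The argument for the termination uses only (4) and Cramer's rule. ∎

## 6. COMPUTATION

The variables $z_{jk}$ need not be stored. It is enough to record, for each $j$, its present tread or riser. A vertex of $P$ is determined by the equations (2), together with $n+1$ equations of the form (8). The systems for consecutive vertices differ in one equation. A step therefore consists of a ratio test and a rank-one change of an inverse. In the complete form it costs $O((m+n)^2)$ arithmetic operations, for an expected total of $O((m+n)^{7/2}L)$.

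Real random numbers are not needed either. The course of the initiation and recursion is determined by the signs of polynomials in the $2N$ random numbers, of two kinds:

- the linear comparisons used in the separation test and in Lemma 6;
- the minors of the augmented matrix formed by (11), the equations (8) with exponents of magnitude at most $K+1$, and the equations $\mu=\mu_0$ and $\mu=\mu_1$.

There are $2^{O(NL)}$ such polynomials, of degree at most $D=O(N)$.

Truncate the random numbers to $q$ binary places, one at a time, and consider one polynomial which is not identically zero. The first truncation to alter its sign requires a root in the closed dyadic interval containing the number truncated. With the other numbers fixed, at most $2D$ intervals contain a root. So the sign is altered with probability at most $4ND\,2^{-q}$. For a suitable $q=O(NL)$, all signs are preserved with probability at least $7/8$.

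Now use truncated numbers, and abandon a drawing in any of three events: separation fails, a tie occurs, or the number of steps exceeds eight times the proved bound on the expected number of vertices. By Lemma 6 and Markov's inequality, a drawing succeeds with probability at least

$$1-\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$

The answer is always correct, because the termination needs only a nonnegative solution of (11) whose complementary products are at most $8\mu_1$. All solutions and inverses computed have entries which are ratios of determinants of polynomial length. The complete form thus runs in expected polynomial time in the bit model.
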